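# SHARP GLOBAL RATES FOR SPINGARN'S PROJECTION METHOD FOR LEAST-SQUARE SOLUTIONS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spingarn's projection method converges linearly to the least-square solutions of a system of linear inequalities, consistent or not. His argument shows that the primal-dual error is halved every $O(\kappa^2)$ iterations, where $\kappa$ is an error-bound constant valid up to the initial error. We lower the exponent of $\kappa$ without changing the method. The exponent is $3/2$ in general and $1$ if the least-square solution is unique, in each case with a factor depending on the singular values of one submatrix. It is $4/3$, with no such factor, if the feasible set has an interior point. The estimates hold from the first iteration. In the range where they improve on $\kappa^2$, all three are sharp in the worst case, up to absolute constants.

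**Key Words:** linear inequalities, least squares, partial inverse, Douglas–Rachford algorithm, error bound, linear convergence.

## Introduction

Consider the inequalities

$$\langle x,u_i\rangle\le b_i,\qquad i=1,\dots,n, \tag{0.1}$$

in the unknown $x\in\mathbb R^d$, scaled so that $|u_i|=1$. Write $C_i$ for the $i$th half-space and $\chi$ for the set of minimizers of $\sum_i\operatorname{dist}^2(x,C_i)$. Spingarn's method [18] starts from any $x_0$ and any $y_{01},\dots,y_{0n}$ with sum zero, and repeats

$$p_{ki}=\operatorname{proj}_{C_i}(x_k+y_{ki}),\qquad x_{k+1}=\frac1n\sum_i p_{ki},\qquad y_{k+1,i}=y_{ki}+x_{k+1}-p_{ki}. \tag{0.2}$$

The main result of [20] is that $x_k$ converges to a point of $\chi$ and that $\operatorname{dist}(x_k,\chi)\to0$ linearly, with modulus $\kappa/\sqrt{1+\kappa^2}$. Here $\kappa$ is the constant in an error bound, recalled in (1.4), for the distance from $z_k=(x_k+y_{ki})_i$ to a primal-dual solution set $Z$. Thus $O(\kappa^2)$ iterations halve that distance.

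To state our improvement, let $E$ consist of the indices $i$ such that $\langle x,u_i\rangle\ge b_i$ for every $x\in\chi$. Let $\sigma_1,\sigma_2,\dots$ be the nonzero singular values of the matrix with rows $u_i/\sqrt n$, $i\in E$, and put

$$\tau=\Big(\sum_j\sigma_j^{-2}\Big)^{1/2},\qquad \omega=\sum_j\sigma_j^{-1}. \tag{0.3}$$

Empty sums are zero, and $\tau\le\omega$. These numbers depend only on the normals indexed by $E$. They can stay fixed while $\kappa$ becomes arbitrarily large.

Suppose that $\kappa$ is valid up to the distance $\operatorname{dist}(z_0,Z)$, as can always be arranged. We prove that the distance to $Z$ is halved every $N$ iterations, where $N$ is at most an absolute constant times

$$\begin{cases}\kappa^{4/3}+\kappa^{3/2}\omega^{1/2}&\text{for every system},\\ \kappa\tau&\text{if }\chi\text{ is a single point},\\ \kappa^{4/3}&\text{if }\bigcap_iC_i\text{ has an interior point}.\end{cases} \tag{0.4}$$

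We also construct systems attaining each of the three orders. For the first two they are inconsistent, have fixed size, and cover the whole range in which $\omega$ or $\tau$ is of order between $1$ and $\kappa$. Beyond that range the bound $\kappa^2$ is the better one.

The iteration (0.2) is an instance of the Douglas–Rachford algorithm [7]. Its finite termination when there is an interior point [19] was generalized in [9] and [5], and its convergence for inconsistent problems in [4]. The modulus in [20] extends a result of Luque [14]; see [17] for related error-bound estimates.

Written in terms of multipliers, (0.2) is also a primal-dual hybrid gradient (PDHG) iteration. For PDHG, Lu and Yang [11] prove an iteration bound quadratic in the error-bound constant and show that it is tight as a function of that constant alone. Linear dependence has been obtained by altering the method, through restarts with averaging [2] or with Halpern's iteration [13]. By (0.4), the unaltered method can need order $\kappa^2$ steps, for large $\kappa$, only if $\omega$ is itself at least of order $\kappa$.

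Another line of work describes the tail of the sequence. Lawrence and Spingarn [9] showed that the averaged iterates of a nonexpansive piecewise isometry with a fixed point eventually follow an affine recursion. For PDHG, identification of the active constraints is studied in [1] and [12]. Liu, Lu and Ge [10] recently established it without nondegeneracy, also for infeasible programs. After identification the rate is governed by a smallest singular value, as it is for two subspaces [3]. The identification times in [10] and [12] involve the distance of the limit point from degeneracy. Our estimates do not improve the eventual rate. They are uniform over starting points, include the initial phase, and involve no such distance.

Notation and an error bound for averages are set out in §I. In §II we measure how far the iterates depart from the pattern prescribed by $E$. The bounds (0.4) are proved in §III, and their sharpness in §IV.

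## I. Background

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Inequalities between vectors are componentwise, and $\|\cdot\|_F$ is the Frobenius norm.

We use the product space of [18], [20]. Let $H=(\mathbb R^d)^n$, let $A$ be the subspace of vectors $\hat x=(x,\dots,x)$, and let $B=A^\perp$. Orthogonal projections are written $z_A=\pi_Az$ and $z_B=\pi_Bz$. Let $e_i\in H$ have $u_i$ in position $i$ and zeros elsewhere. The $e_i$ are orthonormal, and

$$K=C_1\times\dots\times C_n=\{p:\langle p,e_i\rangle\le b_i\text{ for all }i\}.$$

The *slack* of $p\in K$ is the vector $t\ge0$ with $t_i=b_i-\langle p,e_i\rangle$. The normal cone $N_K(p)$ consists of the vectors $\sum\lambda_ie_i$ whose *multiplier* $\lambda$ satisfies $\lambda\ge0$ and $\langle\lambda,t\rangle=0$. The algorithm becomes

$$p_k=\operatorname{proj}_Kz_k,\qquad g_k=z_k-p_k,\qquad z_{k+1}=(p_k)_A+(g_k)_B. \tag{1.1}$$

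We write $t_k$ for the slack of $p_k$ and $\lambda_k$ for the multiplier of $g_k$. We shall often use the identity

$$|p+g|^2=|p_A+g_B|^2+|p_B+g_A|^2+2\langle p,g\rangle\qquad(p,g\in H). \tag{1.2}$$

Let $v$ be the point of least norm in the polyhedron $\pi_BK$, and let $X=\{\hat x:x\in\chi\}$. Since $\sum_i\operatorname{dist}^2(x,C_i)=\operatorname{dist}^2(\hat x,K)$, we have $X=A\cap(K-v)$, and $\operatorname{proj}_K\hat x=\hat x+v$ on $X$. Hence $E$ indexes the slacks that vanish throughout $X+v$.

A vector of $B$ that is normal to $K$ at one point of $X+v$ is normal at all of them. These vectors form the cone

$$Y=B\cap\operatorname{cone}\{e_i:i\in E\}.$$

By the minimality of $v$, this cone contains $-v$. We write $-v=\sum\rho_ie_i$, where $\rho\ge0$ is supported on $E$. Put $Z=X+Y$. Then

$$Z-sv\subset Z\qquad(s\ge0). \tag{1.3}$$

The partial inverse of $N_K$ is the multifunction $\Psi$ with graph

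$$\{(p_A+g_B,\ p_B+g_A):g\in N_K(p)\}.$$

It is maximal monotone [18], and $Z=\Psi^{-1}(v)$. Given $R>0$, we call $\kappa\ge1$ an *error-bound constant for the radius $R$* if

$$\operatorname{dist}(z,Z)\le\kappa|z'-v|\quad\text{whenever }z'\in\Psi(z)\text{ and }\operatorname{dist}(z,Z)\le R. \tag{1.4}$$

Spingarn [20, §III] proves this inequality, with some constant $\kappa'$, whenever $|z'-v|$ is at most some $\delta>0$. So (1.4) holds with $\kappa=\max\{1,\kappa',R/\delta\}$. It therefore places no restriction on the system, and for small $R$ his constant serves.

To see that $\kappa$ can far exceed $\omega$, take $x\le-1$, $-x\le-1$, $x\le\delta$ on the real line, with $0<\delta\le R$. Here $\chi=\{0\}$, $v=(-1,1,0)$ and $\tau=\omega=\sqrt{3/2}$. Testing (1.4) with $p=(-1,1,\delta)$ and $g=(0,-s,s)$, $s\ge0$, gives $\kappa\ge R/\delta$.

Until the end of §III we assume (1.4) and

$$r:=\operatorname{dist}(z_0,Z)\le R.$$

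Let $\bar z=\bar x+\bar y$, with $\bar x\in X$ and $\bar y\in Y$, be the point of $Z$ nearest to $z_0$. Let $\bar t$ be the slack of $\bar p=\bar x+v$. The vector $\bar g_k=\bar y-(k+1)v$ lies in $Y$ and has multiplier $\bar\lambda_k=\bar\lambda+(k+1)\rho$, where $\bar\lambda$ is the multiplier of $\bar y$. Note that $\langle\bar t,\bar\lambda_k\rangle=0$. Define

$$\tilde p_k=p_k-\bar p,\qquad\tilde g_k=g_k-\bar g_k,\qquad\zeta_k=z_k-\bar z+kv,\qquad\Delta_k=\zeta_k-\zeta_{k+1}.$$

Then

$$\zeta_k=\tilde p_k+\tilde g_k,\qquad\zeta_{k+1}=(\tilde p_k)_A+(\tilde g_k)_B,\qquad\Delta_k=(\tilde p_k)_B+(\tilde g_k)_A. \tag{1.5}$$

The first lemma is the argument of [14] and [20], with the complementarity terms retained.

**Lemma 1.** We have $|\zeta_k|\le r$ for all $k$, and

$$\sum_{k\ge0}|\Delta_k|^2+2\sum_{k\ge0}\big(\langle\bar t,\lambda_k\rangle+\langle t_k,\bar\lambda_k\rangle\big)\le r^2. \tag{1.6}$$

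The sequence $\operatorname{dist}(z_k,Z)$ is nonincreasing and is at least halved every $\lceil2\kappa^2\rceil$ steps.

*Proof.* We have

$$\langle\tilde p_k,\tilde g_k\rangle=\langle\bar t-t_k,\lambda_k-\bar\lambda_k\rangle=\langle\bar t,\lambda_k\rangle+\langle t_k,\bar\lambda_k\rangle\ge0.$$

Apply (1.2) to (1.5) and sum to obtain the first two assertions.

By (1.3), $\operatorname{dist}^2(z_1,Z)\le|\zeta_1|^2\le r^2-|\Delta_0|^2$. Also $v+\Delta_0\in\Psi(z_1)$, so (1.4) gives $(1+\kappa^{-2})\operatorname{dist}^2(z_1,Z)\le r^2$. Any iterate may be regarded as the starting point, and $(1+\kappa^{-2})^{\kappa^2}\ge2$. □

Error bounds for averages of iterates underlie the restarted methods of [2]. We need to deduce such a bound from (1.4), although averages do not lie on the graph of $\Psi$. The proof of the second part below is a perturbation in the manner of Brøndsted and Rockafellar [6].

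**Lemma 2.** If $p\in K$, then $\operatorname{dist}(p_A,X)\le\kappa|p_B-v|$. If $g=\sum\lambda_ie_i$ with $\lambda\ge0$, then

$$\operatorname{dist}(g_B,Y)\le2\kappa|g_A|+8\kappa\langle\bar t,\lambda\rangle/R.$$

*Proof.* Let $x^*$ be the point of $X$ nearest to $p_A$. Moving $p$ toward $x^*+v$ multiplies both sides of the first inequality by the same factor. We may thus assume $\operatorname{dist}(p_A,X)\le R$ and apply (1.4) to $p_B\in\Psi(p_A)$.

The second inequality is positively homogeneous in $g$, so we may assume $\operatorname{dist}(g_B,Y)=R/2$. By Minty's theorem [15], $I+\kappa\Psi$ is onto. Hence there are $p^*\in K$ and $g^*\in N_K(p^*)$ such that $z=p^*_A+g^*_B$ and $z'=p^*_B+g^*_A$ satisfy

$$h:=z-\bar x-g_B=-\kappa(z'-v).$$

If $|h|<R/4$, then $R/4<\operatorname{dist}(z,Z)<R$, whereas (1.4) gives $\operatorname{dist}(z,Z)\le|h|$. So $|h|\ge R/4$.

Since $\langle p^*-\bar p,g^*\rangle\ge0$ and $\langle p^*-\bar p,g\rangle\le\langle\bar t,\lambda\rangle$,

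$$-\langle\bar t,\lambda\rangle\le\langle p^*-\bar p,g^*-g\rangle=\langle h,z'-v-g_A\rangle\le-|h|^2/\kappa+|h||g_A|.$$

Therefore $R/4\le|h|\le\kappa|g_A|+4\kappa\langle\bar t,\lambda\rangle/R$, which is the assertion. □

Let $J$ be a block of $D$ consecutive indices, and let $p^J,g^J,z^J$ be the means of $p_k,g_k,z_{k+1}$ over $k\in J$. Then $z^J=p^J_A+g^J_B$. By (1.5) and telescoping, $|p^J_B-v|$ and $|g^J_A|$ are at most $2r/D$. Lemma 2, (1.6) and $r\le R$ now yield

$$\operatorname{dist}(p^J_A,X)\le\frac{2\kappa r}D,\qquad\operatorname{dist}(g^J_B,Y)\le\frac{8\kappa r}D,\qquad\operatorname{dist}(z^J,Z)\le\frac{10\kappa r}D. \tag{1.7}$$

It will therefore suffice to find a block of length about $40\kappa$ on which $\zeta_k$ is nearly constant.

## II. Behavior of the Iterates

Let $V=\operatorname{span}\{e_i:i\in E\}$. Split $\zeta_k=m_k+w_k$, where

$$m_k=\pi_{V^\perp}\tilde p_k+\pi_V\tilde g_k,\qquad w_k=\pi_V\tilde p_k+\pi_{V^\perp}\tilde g_k=-\sum_{i\in E}t_{ki}e_i+\sum_{i\notin E}\lambda_{ki}e_i.$$

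The vector $w_k$ collects the slacks and multipliers that would vanish at a solution. None of its coordinates ever changes sign. Let $a_k\in\mathbb R^n$ have the entries $|\langle w_k,e_i\rangle|$, and put $W=\sum_{k\ge0}a_k$.

**Lemma 3.** We have $|W|\le11\kappa r$. For every linear map $\Phi$ on $H$,

$$\sum_{k\ge0}|\Phi w_k|\le11\kappa r\,\|\Phi\|_F.$$

*Proof.* Take $J=\{0,\dots,D-1\}$. By (1.7) and the bounds preceding it,

$$\operatorname{dist}(p^J,X+v)\le4\kappa r/D,\qquad\operatorname{dist}(g^J,Y)\le10\kappa r/D.$$

Since $\pi_V$ is constant on $X+v$ and $Y\subset V$, it follows that

$$\Big|\sum_{k\in J}\pi_Vw_k\Big|\le4\kappa r,\qquad\Big|\sum_{k\in J}\pi_{V^\perp}w_k\Big|\le10\kappa r.$$

There is no cancellation in these sums, so letting $D\to\infty$ gives $|W|^2\le116\kappa^2r^2$. Finally,

$$\sum_k|\Phi w_k|\le\sum_iW_i|\Phi e_i|\le|W|\,\|\Phi\|_F.\qquad\square$$

Taking $\Phi=I$ would introduce the dimension. We avoid this with a discrete form of Nash's inequality [16], which is the source of the exponent $4/3$.

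**Lemma 4.** If $\ell=\lceil\kappa^{2/3}\rceil$, then $\sum_{k\ge\ell}|w_k|^2\le C\kappa^{4/3}r^2$.

*Proof.* The entry $a_{ki}$ is the negative part of $\langle z_k,e_i\rangle-b_i$ if $i\in E$, and the positive part otherwise. Moreover,

$$\langle z_{k+1}-z_k,e_i\rangle=\rho_i-\langle\Delta_k,e_i\rangle,$$

with $\rho\ge0$ supported on $E$. Hence $a_{k+1}\le a_k+\delta_k$, where $\delta_{ki}=|\langle\Delta_k,e_i\rangle|$. For $k\ge\ell$ this gives

$$0\le a_k\le\frac1\ell\sum_{j=k-\ell}^{k-1}a_j+\sum_{j=k-\ell}^{k-1}\delta_j.$$

For sums over this range, $|\sum a_j|^2\le\langle W,\sum a_j\rangle$ and $|\sum\delta_j|^2\le\ell\sum|\Delta_j|^2$. Each $j$ belongs to at most $\ell$ ranges. By (1.6),

$$\sum_{k\ge\ell}|w_k|^2\le2|W|^2/\ell+2\ell^2r^2.$$

Now use Lemma 3. □

Next we show that the slack at one time is nearly complementary to the multiplier at another. In the inconsistent case the multipliers grow without bound, so we restrict attention to times between $T$ and $2T$. Put

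$$\gamma(j,k)=\sum_i|\langle\tilde p_j,e_i\rangle\langle\tilde g_k,e_i\rangle|.$$

Since every $\tilde g_k$ lies in the span of the $e_i$,

$$|\langle\tilde p_j,\tilde g_k\rangle|\le\gamma(j,k),\qquad|\langle w_j,m_k\rangle|\le\gamma(j,k)+\gamma(k,j). \tag{2.1}$$

**Lemma 5.** Let $T$ be a positive multiple of $D$, and divide $\{T,\dots,2T-1\}$ into blocks $J$ of length $D$. Then

$$\sum_J\sum_{j,k\in J}\gamma(j,k)\le4Dr^2.$$

*Proof.* Fix an integer $s$ with $1\le s\le T$, and let

$$\psi_j=|z_j-z_{j+s}|^2-s^2|v|^2=|\zeta_j-\zeta_{j+s}|^2+2s\sum_{l=j}^{j+s-1}\langle\Delta_l,v\rangle.$$

We have $\langle\Delta_l,v\rangle=\langle\tilde p_l,v\rangle=\langle t_l,\rho\rangle$, which lies between $0$ and $\langle t_l,\bar\lambda_l\rangle/(l+1)$. Thus $\psi_j\ge0$, and (1.6) gives $\psi_T\le5r^2$. By (1.2),

$$\psi_j-\psi_{j+1}\ge2\langle p_j-p_{j+s},g_j-g_{j+s}\rangle=2\langle t_j,\lambda_{j+s}\rangle+2\langle t_{j+s},\lambda_j\rangle.$$

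Consequently

$$\sum_{j\ge T}\big(\langle t_j,\lambda_{j+s}\rangle+\langle t_{j+s},\lambda_j\rangle\big)\le\tfrac52r^2. \tag{2.2}$$

For $T\le j,k<2T$ we have $\bar\lambda_k\le2\bar\lambda_j$, so

$$\gamma(j,k)\le\langle\bar t+t_j,\lambda_k+\bar\lambda_k\rangle\le\langle\bar t,\lambda_k\rangle+2\langle t_j,\bar\lambda_j\rangle+\langle t_j,\lambda_k\rangle.$$

Sum over pairs lying in a common block. The first two terms contribute at most $Dr^2$, by (1.6). The last vanishes for $j=k$ and contributes at most $\frac52(D-1)r^2$, by (2.2). □

## III. Convergence Rate

If $w_k$ were zero, the iteration would be linear. The next lemma separates the fixed space of that linear map from the rest. Let $\Pi$ be the orthogonal projection onto

$$F=(A\cap V^\perp)\oplus(B\cap V).$$

For a skew-symmetric $S$, write $\Gamma_S=(S^{\mathsf T}S)^{1/4}$. Since $S$ is normal,

$$|\langle f,Sf'\rangle|\le|\Gamma_Sf|\,|\Gamma_Sf'|\qquad(f,f'\in H). \tag{3.1}$$

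**Lemma 6.** There is a skew-symmetric $S$, with $\|S\|_F^2\le2\tau^2$ and $\|\Gamma_S\|_F^2\le2\omega$, such that for all $k$

$$\Pi w_k=\Pi\Delta_k,\qquad\Pi m_k=\Pi\zeta_{k+1},\qquad(I-\Pi)m_k=(I-\Pi+S)\Delta_k-Sw_k, \tag{3.2}$$

$$(I-\Pi)\zeta_{k+1}=S\Delta_k+(I-\Pi-S)w_k. \tag{3.3}$$

*Proof.* Let $M=\pi_A\pi_{V^\perp}+\pi_B\pi_V$. By (1.5),

$$\Delta_k=(I-M)m_k+Mw_k. \tag{3.4}$$

The map $O=2M-I=(\pi_A-\pi_B)(\pi_{V^\perp}-\pi_V)$ is a product of two reflections, and the $\sigma_j$ are the nonzero singular values of $\pi_V\pi_A$. By the canonical form for two subspaces [8], $H$ is the orthogonal sum of the following $O$-invariant pieces:

- the space $F$, on which $O=I$;
- the space $(A\cap V)\oplus(B\cap V^\perp)$, on which $O=-I$;
- one plane for each $\sigma_j<1$, on which $O$ rotates by $\pm2\varphi_j$, where $\varphi_j=\arcsin\sigma_j$.

Let $S=0$ on the first two pieces and $S=(I-O)^{-1}(I+O)$ on the planes. On the $j$th plane, $S$ is a quarter turn multiplied by $\cot\varphi_j\le1/\sigma_j$. This gives the norm bounds.

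On each piece one checks that

$$\Pi M=\Pi,\qquad(I-\Pi+S)(I-M)=I-\Pi,\qquad(I-\Pi+S)M=S.$$

Applied to (3.4), these give the first and third identities of (3.2). The second identity and (3.3) follow from $\zeta_{k+1}=m_k+w_k-\Delta_k$. □

Formula (3.3) and §II control the component of $\zeta_k$ orthogonal to $F$. To control the component in $F$, we show that near complementarity prevents it from oscillating. For a block $J$ of length $D$, let $\zeta^J$ be the mean of $\zeta_{k+1}$ over $J$. For an orthogonal projection $P$, set

$$\operatorname{osc}_J(P)^2=\frac1D\sum_{k\in J}|P(\zeta_{k+1}-\zeta^J)|^2.$$

**Lemma 7.** Let $P$ be an orthogonal projection and let $S'$ be skew-symmetric. Suppose that vectors $f_k,f'_k$ satisfy

$$Pf_k=P\Delta_k,\qquad Pf'_k=P\zeta_{k+1},\qquad(I-P)f'_k=(I-P+S')\Delta_k-S'f_k$$

for $k\in J$. Then

$$\operatorname{osc}_J(P)^2\le\frac1D\sum_{j,k\in J}|\langle f_j,f'_k\rangle|+\frac{2r}D\sum_{j\in J}|(I-P-S')f_j|+\frac1D\Big(\sum_{j\in J}|\Gamma_{S'}f_j|\Big)^2.$$

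*Proof.* All indices range over $J$. For $k<l$, the vector $P(\zeta_{k+1}-\zeta_{l+1})$ equals both $\sum_{k<j\le l}Pf_j$ and $P(f'_k-f'_l)$. Hence

$$D^2\operatorname{osc}_J(P)^2=\sum_{k<l}|P(\zeta_{k+1}-\zeta_{l+1})|^2=\sum_{k<j\le l}\langle f_j,P(f'_k-f'_l)\rangle=\sum_{j,k}\theta_{jk}\langle f_j,Pf'_k\rangle.$$

Here $\theta_{jk}=\#\{l:l\ge j\}$ for $k<j$, and $\theta_{jk}=-\#\{l:l<j\}$ for $k\ge j$. Substitute

$$Pf'_k=f'_k-(I-P+S')\Delta_k+S'f_k.$$

The first and third terms are estimated using $|\theta_{jk}|\le D$ and (3.1).

For the second term, the sums of $\Delta_k$ over $k<j$ and over $k\ge j$ telescope, so each has norm at most $2r$. The two counts defining $\theta_{jk}$ add up to $D$, so $|\sum_k\theta_{jk}\Delta_k|\le2rD$. Since the transpose of $I-P+S'$ is $I-P-S'$, the result follows. □

We can now prove the main result.

**Theorem 1.** Let (0.1) be any system, consistent or not. Let $\kappa\ge1$ be an error-bound constant for the radius $R$, and let $\tau,\omega$ be given by (0.3). There is a positive integer $N$ with the following property. For every starting point with $r=\operatorname{dist}(z_0,Z)\le R$, the sequence $x_k$ of (0.2) converges to some $x_\infty\in\chi$, and for all $k\ge0$

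$$\operatorname{dist}(z_k,Z)\le2^{-\lfloor k/N\rfloor}r,\qquad\operatorname{dist}(x_k,\chi)\le|x_k-x_\infty|\le\frac{4r}{\sqrt n}\,2^{-k/N}. \tag{3.5}$$

With an absolute constant $C$, one can take

i. $N\le C(\kappa^{4/3}+\kappa^{3/2}\omega^{1/2})$ in all cases;

ii. $N\le C\kappa\tau$ if $\chi$ is a single point;

iii. $N\le C\kappa^{4/3}$ if $\bigcap_iC_i$ has an interior point.

*Proof.* It is enough to find $N$, of the stated size and independent of $z_0$, such that $\operatorname{dist}(z_N,Z)\le r/2$. The first part of (3.5) then follows by repetition and Lemma 1. For the second, $|\zeta_l|\le r$ implies $|\hat x_l-\hat x_0|\le2r$. Regarding $z_k$ as the starting point, we obtain

$$\sqrt n\,|x_l-x_k|\le2\operatorname{dist}(z_k,Z)\qquad(l\ge k).$$

So $x_k$ converges at the stated rate. Its limit lies in $\chi$ because $\sqrt n\operatorname{dist}(x_k,\chi)\le\operatorname{dist}(z_k,Z)$.

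Let $D=\lceil40\kappa\rceil$, and take $T$ and the blocks $J$ as in Lemma 5. Let $k^J$ be the mean of the indices in $J$. Then

$$z_{k+1}=z^J-(k-k^J)v+(\zeta_{k+1}-\zeta^J).$$

For $k\in J$ with $k\ge k^J$, it follows from (1.3), (1.7) and Lemma 1 that

$$\operatorname{dist}(z_{2T},Z)\le r/4+|\zeta_{k+1}-\zeta^J|.$$

At least half of the indices of $J$ qualify. Therefore, for every orthogonal projection $P$,

$$\operatorname{dist}(z_{2T},Z)\le\frac r4+2\operatorname{osc}_J(P)+\frac4D\sum_{k\in J}|(I-P)\zeta_{k+1}|. \tag{3.6}$$

We shall average (3.6) over the $T/D$ blocks.

*Case i.* Put

$$\varepsilon=\frac{\kappa^{2/3}+\tau}{\sqrt T}+\frac{\kappa\tau}T.$$

By Lemma 4, Lemma 3 and (1.6), respectively, the means of $|w_k|$, $|Sw_k|$ and $|S\Delta_k|$ over $T\le k<2T$ are at most $C\varepsilon r$. By (3.3), so is the mean of $|(I-\Pi)\zeta_{k+1}|$.

By (3.2), Lemma 7 applies with $(P,S',f_k,f'_k)=(\Pi,S,w_k,m_k)$. Consider its three terms.

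- The first has mean at most $8r^2D/T$ over the blocks, by (2.1) and Lemma 5.
- The second has mean at most $C\varepsilon r^2$.
- The square root of the third has mean at most $(\sqrt D/T)\sum_k|\Gamma_Sw_k|\le C\kappa r\sqrt{\omega D}/T$, by Lemma 3.

The square root is subadditive and concave, so (3.6) gives

$$\operatorname{dist}(z_{2T},Z)\le\frac r4+Cr\Big(\sqrt{D/T}+\varepsilon+\sqrt\varepsilon+\frac{\kappa\sqrt{\omega D}}T\Big).$$

The right side is at most $r/2$ once $T$ exceeds a sufficiently large absolute constant times

$$\kappa^{4/3}+\tau^2+\kappa\tau+\kappa^{3/2}\omega^{1/2}.$$

If $\omega\le\kappa$, then $\tau^2\le\kappa\tau\le\kappa^{3/2}\omega^{1/2}$, and we take $N=2T$. If $\omega>\kappa$, we take $N=\lceil2\kappa^2\rceil$ from Lemma 1.

*Case ii.* Since $X$ is a single point, $\bar t_i>0$ for all $i\notin E$. Thus $\bar x+f\in X$ for all small $f\in A\cap V^\perp$, which forces $A\cap V^\perp=\{0\}$. There are then $\dim A$ numbers $\sigma_j$, each at most $1$, so $1\le\|\pi_A\|_F\le\tau$. Also $\pi_A\Pi=0$, and (3.3) gives

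$$(\zeta_{k+1})_A=\pi_AS\Delta_k+\pi_A(I-S)w_k,\qquad\|\pi_A(I-S)\|_F\le3\tau.$$

Put $\varepsilon'=\tau/\sqrt T+\kappa\tau/T$. By (1.6) and Lemma 3, the mean of $|(\zeta_{k+1})_A|$ over $T\le k<2T$ is at most $C\varepsilon'r$.

By (1.5), Lemma 7 applies with $(P,S',f_k,f'_k)=(\pi_B,0,\tilde p_k,\tilde g_k)$. Its third term vanishes, and $(I-P)f_k=(\zeta_{k+1})_A$. From (2.1), Lemma 5 and (3.6),

$$\operatorname{dist}(z_{2T},Z)\le\frac r4+Cr\big(\sqrt{D/T}+\varepsilon'+\sqrt{\varepsilon'}\big).$$

This is at most $r/2$ once $T$ exceeds a large constant times $\tau^2+\kappa\tau$. That settles the case $\tau\le\kappa$, and Lemma 1 covers $\tau>\kappa$.

*Case iii.* Here $E=\emptyset$ and $\omega=0$, so (i) applies. □

*Remarks.* The proof of the first inequality in (3.5) used only that $A$ is a nonzero subspace and that the $e_i$ are orthonormal. It therefore applies to the Douglas–Rachford iteration (1.1) for any such subspace and any translated orthant, with the $\sigma_j$ taken to be the nonzero singular values of $\pi_V\pi_A$.

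For consistent systems there is a converse valid for each individual system. If $z'\in\Psi(z)$, then (1.1) maps $z+z'$ to $z$, and all later steps have length at most $|z'|$. So if $N$ steps halve the distance to $Z$ from every point within distance $R$, then $2N$ is an error-bound constant for that radius. For a consistent system with a unique solution, and the least admissible $\kappa$, the best $N$ thus lies between $\kappa/2$ and $C\kappa\tau$.

## IV. Sharpness

It is convenient to design the examples without normalizing their rows. Let $G$ be a matrix with $m$ rows $G_i$, and put

$$\chi_G=\{\xi:G\xi\le0\},\qquad Y_G=\{\lambda\ge0:G^{\mathsf T}\lambda=0\}.$$

Let $n$ be $2m$ or $2m+2$. Assume that $n\|G\|^2\le1$, and that for some $\Theta\ge\sqrt n$

$$\operatorname{dist}(\xi,\chi_G)\le\Theta|(G\xi)_+|\ \text{ for all }\xi,\qquad\operatorname{dist}(\lambda,Y_G)\le\Theta|G^{\mathsf T}\lambda|\ \text{ for all }\lambda\ge0. \tag{4.1}$$

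Set $\nu=\sqrt{n/2}$ and $c_i=(1-\nu^2|G_i|^2)^{1/2}\ge2^{-1/2}$. Consider the system with unit normals

$$\nu G_i\xi\pm c_iq_i\le0,\qquad i=1,\dots,m, \tag{4.2}$$

in the unknown $x=(\xi,q)$. If $n=2m+2$, we adjoin a variable $q_0$ and the two inequalities $\pm q_0\le-1$, which make the system inconsistent. The corresponding vectors of $H$ are denoted by $e_i^\pm$.

We have $v=0$ if $n=2m$, and $v=-e_0^+-e_0^-$ otherwise. In both cases $K-v=\{p:\langle p,e_i^\pm\rangle\le0\text{ for all }i\}$. Hence $0\in Z$ and $Y=B\cap\operatorname{cone}\{e_i^\pm\}$. The set $\chi$ is defined by $c_i|q_i|\le-\nu G_i\xi$, together with $q_0=0$ if that variable is present.

**Lemma 8.** This system satisfies (1.4) for every $R$, with $\kappa=C\Theta$. If $\chi_G=\{0\}$, then $\chi$ is a single point. Let $G_E$ consist of the rows of $G$ that vanish on $\chi_G$. The $\sigma_j$ are the nonzero singular values of $G_E$, together with at most $m+1$ numbers not less than $n^{-1/2}$.

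*Proof.* Let $p\in K$, $p_A=\hat x$ and $\varepsilon=|p_B-v|$. The vector of positive parts of the numbers $\langle p_A,e_i^\pm\rangle$ has norm at most $\varepsilon$. By (4.1), a displacement of length at most $\Theta\varepsilon/\nu$ brings $\xi$ into $\chi_G$. Shrinking $q$ by at most $C(1+\|G\|\Theta)\varepsilon$ then brings $x$ into $\chi$. So

$$\operatorname{dist}(p_A,X)=\sqrt n\operatorname{dist}(x,\chi)\le C\Theta\varepsilon.$$

Next let $g$ have nonnegative multipliers $\lambda_i^\pm$, and let $\lambda_i=(\lambda_i^++\lambda_i^-)/2$ for $1\le i\le m$. The $\xi$- and $q$-components of $g_A$ show that

$$|G^{\mathsf T}\lambda|\le|g_A|,\qquad|\lambda^+-\lambda^-|\le\sqrt{2n}\,|g_A|.$$

Equalize each pair of multipliers and then move $\lambda$ into $Y_G$. This gives $\operatorname{dist}(g_B,Y)\le\operatorname{dist}(g,Y)\le C\Theta|g_A|$. The two estimates prove (1.4).

The second assertion follows from the description of $\chi$. That description also shows that $E$ consists of the pairs coming from $G_E$, and the adjoined pair if present. Hence $n^{-1}\sum_{i\in E}u_iu_i^{\mathsf T}$ is the direct sum of $G_E^{\mathsf T}G_E$ and a diagonal matrix whose nonzero entries are at least $1/n$. □

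To prove that an orbit is slow, we compare it with a sequence that obeys all the rules of the algorithm except exact complementarity.

**Lemma 9.** Suppose that vectors $\xi_k$ and $\lambda_k\ge0$, defined for $k\ge-1$, satisfy

$$\xi_{k+1}=\xi_k-G^{\mathsf T}\lambda_k\quad(k\ge-1),\qquad t_k:=\lambda_k-\lambda_{k-1}-G(2\xi_k-\xi_{k-1})\ge0\quad(k\ge0). \tag{4.3}$$

Then (0.2), applied to the system above, has a starting point with $\operatorname{dist}(z_0,Z)\le\sqrt n\,(|\xi_0|+|\lambda_{-1}|)$ such that, for every $T\ge0$,

$$\operatorname{dist}(x_T,\chi)\ge\operatorname{dist}(\xi_T,\chi_G)-\Big(2\sum_{k=0}^{T-1}\langle\lambda_k,t_k\rangle\Big)^{1/2}.$$

*Proof.* Put $x'_k=(\xi_k,0)$ and

$$g'_k=\nu\sum_{i=1}^m\lambda_{ki}(e_i^++e_i^-)-(k+1)v.$$

Then $(g'_k)_A=\hat x'_k-\hat x'_{k+1}$. For $k\ge0$ define

$$z'_k=\hat x'_k+(g'_{k-1})_B=2\hat x'_k-\hat x'_{k-1}+g'_{k-1},\qquad p'_k=z'_k-g'_k.$$

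We have $z'_{k+1}=(p'_k)_A+(g'_k)_B$. The point $p'_k$ lies in $K$, with slack $\nu t_{ki}$ in both inequalities of the $i$th pair and slack zero in the adjoined pair.

Start the algorithm at $z_0=z'_0$. The bound on $\operatorname{dist}(z_0,Z)$ follows from $0\in Z$. Expand $\langle p_k-p'_k,g_k-g'_k\rangle$ in slacks and multipliers. The term belonging to the true orbit is zero and the two mixed terms are nonnegative, so

$$\langle p_k-p'_k,g_k-g'_k\rangle\ge-n\langle\lambda_k,t_k\rangle.$$

By (1.2), $n|x_T-x'_T|^2\le|z_T-z'_T|^2\le2n\sum_{k=0}^{T-1}\langle\lambda_k,t_k\rangle$. Finally, $\operatorname{dist}(x'_T,\chi)\ge\operatorname{dist}(\xi_T,\chi_G)$. □

In the first two examples below, a slow oscillation is damped only weakly by the remaining inequalities. In the third, a nonnegative pulse of multipliers travels around a ring.

**Theorem 2.** There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa_*\ge\kappa_0$ and $1\le\omega_*\le\kappa_*$. In each case below there are a system (0.1) satisfying (1.4) with $\kappa=C\kappa_*$ for every $R$, a starting point $z_0\notin Z$, and an index $T$ such that

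$$\sqrt n\operatorname{dist}(x_T,\chi)\ge c\operatorname{dist}(z_0,Z). \tag{4.4}$$

i. The system is inconsistent, $n=16$, $\omega\le C\omega_*$, and $T\ge c\,\kappa_*^{3/2}\omega_*^{1/2}$.

ii. The system is inconsistent, $n=12$, $\chi$ is a single point, $\tau\le C\omega_*$, and $T\ge c\,\kappa_*\omega_*$.

iii. The feasible set has an interior point, $n$ is of order $\kappa_*^{2/3}$, and $T\ge c\,\kappa_*^{4/3}$.

In each case, any $N$ for which (3.5) holds is at least an absolute constant times $T$.

*Proof.* The last statement follows by comparing (4.4) with (3.5).

*The systems for (i) and (ii).* Put $h=1/\kappa_*$, $\sigma=1/\omega_*$ and $\beta=1/20$. The rows of $G$ are $\beta$ times the five linear forms

$$\pm\theta\xi^1,\qquad\pm\sigma\xi^1-\xi^2,\qquad h\xi^2, \tag{4.5}$$

and, in case (i) only, $\beta$ times the two further forms

$$\pm(\xi^1-a\xi^3)-h\xi^4. \tag{4.6}$$

Superscripts on $\xi$ denote coordinates; there are four in case (i) and two in case (ii). The parameters, together with an auxiliary number $\delta$, are

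$$\text{(i)}\quad\theta=\delta=\sqrt{h\sigma},\quad a=\sqrt{h/\sigma};\qquad\qquad\text{(ii)}\quad\theta=h,\quad\delta=\sigma.$$

In both cases $h\le\theta\le\delta\le\sigma\le1$. In case (i), $a\delta=h$ and $a\sigma=\delta$. Take $n=2m+2$. Then $n\|G\|^2\le16\cdot13\beta^2<1$.

In case (ii), $\chi_G=\{0\}$. In case (i), $\chi_G=\{\xi^1=\xi^2=0,\ |\xi^3|\le\delta\xi^4\}$. Either way $G_E$ consists of the rows (4.5). Its two nonzero columns are orthogonal, with norms at least $\beta\sigma$ and $\beta$.

We check (4.1) with $\Theta=C/h$. If $\varepsilon=|(G\xi)_+|/\beta$, then $|\xi^1|\le\varepsilon/\theta$ and $|\xi^2|\le\varepsilon/h$. Replace these two coordinates by zero. In case (i) we also have

$$h\xi^4+\varepsilon\ge0,\qquad a|\xi^3|\le h\xi^4+\varepsilon+\varepsilon/\delta.$$

So we reach $\chi_G$ by increasing $\xi^4$ by $\varepsilon/h$ and shrinking $|\xi^3|$ by at most $\varepsilon/(a\delta)=\varepsilon/h$.

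Now let $\lambda\ge0$ and $\varepsilon=|G^{\mathsf T}\lambda|/\beta$. In case (i), the fourth column shows that the two multipliers of (4.6) are at most $\varepsilon/h$, and the third shows that they differ by at most $\varepsilon/a$. Set them to zero. In either case the first coordinate of $G^{\mathsf T}\lambda/\beta$ now has modulus at most $2\theta\varepsilon/h$, and the second at most $\varepsilon$. Cancel the first by increasing one multiplier of the first pair in (4.5). Cancel the second by increasing either the multiplier of $h\xi^2$, or both multipliers of the middle pair equally. The total change is at most $C\varepsilon/h$.

Lemma 8 now gives the assertions about $\kappa,\chi,\tau$ and $\omega$.

*The orbits for (i) and (ii).* In case (ii), let $G'$ consist of the first pair of rows of $G$, restricted to the variable $\xi^1$. In case (i), let it consist of that pair and the pair (4.6), restricted to $(\xi^1,\xi^3)$. Let $\sin^2\varphi$, with $0<\varphi<\pi/2$, be the least eigenvalue of $G'^{\mathsf T}G'$, and let $f$ be a corresponding unit eigenvector.

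In case (ii), $\sin^2\varphi=2\beta^2h^2$. In case (i),

$$G'^{\mathsf T}G'=2\beta^2\begin{pmatrix}1+\delta^2&-a\\-a&a^2\end{pmatrix}.$$

The matrix in parentheses has determinant $h^2$ and largest eigenvalue in $[1,3]$, so its least eigenvalue lies in $[h^2/3,h^2]$. Its quadratic form gives $\delta|f^1|\le h$, and its second row gives $|f^1-af^3|\le h^2/a=h\delta$. In both cases, therefore,

$$ch\le\varphi\le h/10,\qquad\sigma|f^1|\le\delta.$$

For $k\ge-1$ let

$$\alpha_k=\cos^k\varphi\,\cos k\varphi,\qquad\eta_k=\cos^k\varphi\,\sin(k+1)\varphi.$$

These numbers have modulus at most $1$, and

$$\alpha_k-\alpha_{k+1}=\eta_k\sin\varphi,\qquad\eta_k-\eta_{k-1}=(2\alpha_k-\alpha_{k-1})\sin\varphi.$$

Let $f^*=G'f/\sin\varphi$, a unit vector. Give the variables of $G'$ the values $\alpha_kf$, and give its rows the multipliers $|f^*_i|+\eta_kf^*_i\ge0$. Since the rows of $G'$ come in opposite pairs, this solves (4.3) for $G'$ with $t_k=0$.

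To extend the solution to $G$, put $\xi^2_k=3\delta$. Give the row $h\xi^2$ the multiplier $3\beta h\delta(k+1)$, and give each row of the middle pair the multiplier $\frac32\beta h^2\delta(k+1)$. These three rows together contribute nothing to $G^{\mathsf T}\lambda_k$. The entry of $t_k$ for the row $h\xi^2$ is zero, and the entries for the middle pair are

$$\tfrac32\beta h^2\delta+\beta\big(3\delta\mp\sigma f^1(2\alpha_k-\alpha_{k-1})\big)\in[0,\delta].$$

In case (i), the two multipliers of (4.6) have a constant sum $\Lambda\le C\delta$. Put $\xi^4_k=\beta h\Lambda(k+1)$. The corresponding entries of $t_k$ are $\beta^2h^2\Lambda(k+2)$.

Thus (4.3) holds, $|\xi_0|+|\lambda_{-1}|\le C$, and for $T\ge1$

$$\sum_{k=0}^{T-1}\langle\lambda_k,t_k\rangle\le C(h\delta T)^2.$$

The function $|\xi^1|+|\xi^3|-|\xi^4|$, with absent coordinates read as zero, is nonpositive on $\chi_G$ and has Lipschitz constant at most $\sqrt3$. Lemma 9 therefore gives

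$$\operatorname{dist}(x_T,\chi)\ge|\alpha_T|/\sqrt3-Ch\delta T.$$

Let $T_0=\varepsilon_0/(h\delta)$, with $\varepsilon_0$ a small absolute constant, and take $\kappa_0$ so large that $T_0\ge12$. Some integer $T\in[T_0/12,T_0]$ has $|\cos T\varphi|\ge1/2$. Indeed, if $T_0\varphi\le2\pi$, take $T=\lfloor T_0/6\rfloor$. Otherwise some integer $T\in[T_0/2,T_0]$ puts $T\varphi$ within $\varphi$ of a multiple of $\pi$.

Since $h\le\delta$, we also have $\cos^T\varphi\ge1-T\varphi^2/2\ge1-\varepsilon_0$. For small $\varepsilon_0$ this proves (4.4). The quantity $1/(h\delta)$ equals $\kappa_*^{3/2}\omega_*^{1/2}$ in case (i) and $\kappa_*\omega_*$ in case (ii).

*Case (iii).* Let $L=\lceil\kappa_*^{2/3}\rceil$, $h=L^{-3/2}$, $m=2L+1$ and $n=2m$. Identify $\mathbb R^m$ with the real trigonometric polynomials of degree at most $L$, through their values at $m$ equally spaced points of the circle. Translation of the argument by $2/L^2$ is an orthogonal map $O$ of this space.

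Let $Q=(I+O)/2$. This map preserves the polynomials that are nonnegative on the whole circle. Its eigenvalues in the Fourier basis are

$$\mu_j=\cos(j/L^2)\,e^{-\mathrm ij/L^2},\qquad|j|\le L.$$

Take $G=[\,I-Q^{\mathsf T},\ -hI\,]$, acting on $\xi=(f,s)\in\mathbb R^m\times\mathbb R^m$. Then $\|G\|\le2/L$, so $n\|G\|^2\le1$ for large $L$. Any violation of $G\xi\le0$ can be removed by increasing $s$, and $|G^{\mathsf T}\lambda|\ge h|\lambda|$. So (4.1) holds with $\Theta=1/h$, and $\sqrt n\le\Theta\le C\kappa_*$ for large $L$. Taking $f=0$, $s>0$ and $q=0$ shows that (4.2) has an interior point.

Let $f_{-1}$ be the nonnegative Fejér kernel $\sum_j(1-|j|/L)e^{\mathrm ij\vartheta}$, scaled to have norm one. Its squared coefficients in the orthonormal Fourier basis are at most $C/L$, and they are at least $c/L$ for $|j|\le L/2$. Define

$$\lambda_k=f_k=Q^{k+1}f_{-1}\ge0,\qquad s_{-1}=0,\qquad s_{k+1}=s_k+h\lambda_k,\qquad\xi_k=(f_k,s_k).$$

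Since $(I-Q^{\mathsf T})(2Q-I)=Q-I$, the relations (4.3) hold with $t_k=h(2s_k-s_{k-1})$. Here $0\le t_k\le2hs_k$, so

$$\sum_{k=0}^{T-1}\langle\lambda_k,t_k\rangle\le2\sum_{k=0}^{T-1}\langle s_{k+1}-s_k,s_k\rangle\le|s_T|^2. \tag{4.7}$$

We have $|1-\mu_j|=|\sin(j/L^2)|$. Summing geometric series gives, for $0\le k<L^2$,

$$|s_k|^2\le\frac{Ch^2}L\Big((k+1)^2+2\sum_{j\ge1}\min\{k+1,\pi L^2/j\}^2\Big)\le\frac{C(k+1)}{L^2}. \tag{4.8}$$

Let $T=\lfloor\varepsilon_0L^2\rfloor$ and $T'=T+L$, with $\varepsilon_0<1/2$ and $L$ large. For $L/4\le|j|\le L/2$,

$$|\mu_j|^{2T+2}\ge(1-L^{-2})^{L^2}\ge\tfrac14,\qquad|1-\mu_j^L|\ge\sin\tfrac14.$$

The second inequality holds because $\mu_j^L$ has argument $-j/L$. Hence $|f_T-f_{T'}|\ge c_0$, with $c_0>0$ independent of $\varepsilon_0$ and $L$.

The vector $\xi_T-\xi_{T'}=G^{\mathsf T}\sum_{k=T}^{T'-1}\lambda_k$ lies in the polar cone of $\chi_G$. Also $|f_{T'}|\le|f_T|\le1$ and $0\le s_T\le s_{T'}$. Therefore, whenever $|s_{T'}|^2\le c_0^2/2$,

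$$\operatorname{dist}(\xi_T,\chi_G)\ge\frac{\langle\xi_T-\xi_{T'},\xi_T\rangle}{|\xi_T-\xi_{T'}|}\ge\frac{c_0^2/2-|s_{T'}|^2}{2+|s_{T'}|}.$$

By (4.8), $|s_T|^2\le|s_{T'}|^2\le C(\varepsilon_0+1/L)$. Choose $\varepsilon_0$ small and then $\kappa_0$ large. Lemma 9 and (4.7) give $\operatorname{dist}(x_T,\chi)\ge c$ and $\operatorname{dist}(z_0,Z)\le C\sqrt n$. Since $T\ge c\,\kappa_*^{4/3}$, this proves (iii). □
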